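\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\oracle}{\mathcal{O}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\lt}[1]{\left\lVert#1\right\rVert_{L^2}}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\tvd}[2]{\norm{#1-#2}_{\mathrm{TV}}}
\newcommand{\kl}[2]{d_{\mathrm{KL}}\left(#1\,\|\,#2\right)}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
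\newcommand{\mH}{\mathbf{H}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\Glide}{\texttt{Glide}}
\newcommand{\Turn}{\texttt{HalfTurn}}
\newcommand{\Acc}{\texttt{AccelSample}}

\title{Sampling a Gaussian Restricted by Any Convex Function\\ in $\tO(\sqrt{\kappa})$ Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study composite densities $\exp(-f(x)-g(x))$ on $\R^d$ in the model of Lee, Shen, and Tian, where the convex and possibly non-smooth term $g$ is available only through a restricted Gaussian oracle (RGO). When $f$ is a \emph{quadratic} with condition number $\kappa$ and the mode is given, we show that sampling takes no more gradients of $f$ than accelerated optimization, up to logarithmic factors.\footnote{$\tO$ hides factors polylogarithmic in $\kappa$, $d$, the inverse accuracy $1/\eps$, and the number $n$ of data points.}
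\begin{itemize}
\item For quadratic $f$ and any convex $g$, we sample to total variation $\eps$ with $\tO(\sqrt\kappa)$ gradients of $f$ (matrix-vector products) and $\tO(\kappa)$ RGO calls. No warm start is needed.
\item For $\kappa\le d$, both counts are optimal up to logarithmic factors. The gradient lower bound is known, and we prove that $\Omega(\min(\kappa,d))$ RGO calls are necessary even if $f$ is known in full.
\item Logistic and probit regression posteriors, whose prior is an isotropic Gaussian times any logconcave factor with an RGO, can be sampled from the mode in $\tO(\sqrt\kappa)$ passes over the data.
\end{itemize}
The sampler is built on an exactly stationary overrelaxation of the proximal sampler. We analyze it through a second-difference inequality for the Wasserstein distance. Our upper bounds do not cover arbitrary smooth $f$.
\end{abstract}

\section{Introduction}\label{sec:intro}

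In convex optimization, a non-smooth term with a proximal oracle does not slow down acceleration. If $f$ has condition number $\kappa$, accelerated proximal gradient methods minimize $f+g$ with $\tO(\sqrt\kappa)$ gradients of $f$, for every convex $g$ and in every dimension \cite{BT09}. Lee, Shen, and Tian \cite{LST21} proposed the restricted Gaussian oracle as the counterpart of the proximal oracle in sampling, and used it to sample from $\exp(-f-g)$ with $\tO(\kappa d)$ queries. They also gave a reduction, modeled on proximal point methods, that makes the dependence on $\kappa$ linear. The analogous reduction in optimization achieves $\sqrt\kappa$ \cite{LMH15}.

This leaves two gaps between composite sampling and composite optimization: a factor $\sqrt\kappa$, and a polynomial in the dimension, since lowered to $\sqrt d$ \cite{LC26}. We close both gaps in the gradient count for densities
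\begin{equation}\label{eq:target}
\frac{d\pi}{dx}(x)\propto\exp\left(-\frac12x^\top\mA x-g(x)\right),\qquad \mu\id\preceq\mA\preceq L\id,\qquad \kappa:=\frac L\mu .
\end{equation}
Here $g:\R^d\to\R\cup\{\infty\}$ is any closed convex function whose domain has nonempty interior. Linear terms can be moved into $g$, and a gradient query is a product with $\mA$. The family includes Gaussians truncated to convex sets, and posteriors of linear inverse problems with Gaussian noise and strongly logconcave priors. After adding latent variables, it also captures probit and logistic regression.

Some restriction on $f$ is necessary for a bound that is polylogarithmic in $d$. For general smooth $f$, even with $g=0$ and $\kappa=2$, sampling takes $\exp(\Omega(\sqrt{\log d/\log\log d}))$ gradient queries \cite{ZW26}.

\subsection{Our results}\label{ssec:results}

\begin{definition}[Restricted Gaussian oracle, \cite{LST21}]
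An RGO for $g$ takes $\lambda>0$ and $v\in\R^d$, and returns a fresh draw $\oracle(\lambda,v)$ from the density proportional to $\exp(-g(x)-\frac1{2\lambda}\norm{x-v}^2)$.
\end{definition}

\paragraph{Accelerated composite sampling.} Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\pi$ be as in \eqref{eq:target}, let $\oracle$ be an RGO for $g$, and let $\eps\in(0,\frac12)$. Suppose we are given $\mu$, $L$, a point $x_0$, and $M\ge d$ with $\mu\,\E_\pi\norm{x-x_0}^2\le M$. (If $x_0$ is the mode of $\pi$, we may take $M=d$.) There is an algorithm whose output is within total variation $\eps$ of $\pi$, and which on every run uses
\[
O\left(\sqrt\kappa\log^5\frac{\kappa M}\eps\right)\text{ products with }\mA
\qquad\text{and}\qquad
O\left(\kappa\log^4\frac{\kappa M}\eps\right)\text{ calls to }\oracle .
\]
All calls have $\lambda\le 1/L$. The remaining work is $O(d)$ operations per product or call.
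\end{theorem}

The algorithm never evaluates $g$, its proximal map, or a normalizing constant. Its bounds do not depend on any Lipschitz constant of $g$ or on the geometry of its domain.

\paragraph{Optimality.} Already for $g=0$, sampling to a small constant accuracy takes $\Omega(\min(\sqrt\kappa,d))$ products \cite{CdDL24,ZS26}. In optimization, the number of proximal calls is also $\tO(\sqrt\kappa)$. The next result shows that this part of the analogy fails.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge1$ and $d\ge102$. Suppose an algorithm is given $\mA$ and the mode, makes at most $T$ RGO calls, and samples every density \eqref{eq:target} to total variation $\frac1{400}$. Then $T=\Omega(\min(\kappa,d))$. If all of its calls have $\lambda\le1/L$, then $T=\Omega(\kappa)$.
\end{theorem}

So for $\kappa\le d$, one algorithm is optimal for both oracles at once, up to logarithmic factors.

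\paragraph{Structured posteriors.} Counting the two oracles separately matters because the product is usually the expensive one. If $g$ is coordinate-separable, as for box constraints or the Lasso, an RGO call consists of $d$ one-dimensional draws. In the two corollaries below, sampling or maximizing a one-dimensional logconcave density counts as one operation.

\begin{corollary}\label{cor:sep}
If $g$ in \eqref{eq:target} is coordinate-separable and the mode is given, then $\pi$ can be sampled to total variation $\eps$ in $\tO(\sqrt\kappa\cdot\mathrm{nnz}(\mA)+\kappa d)$ operations.
\end{corollary}

\begin{corollary}\label{cor:glm}
Let $\chi$ be the logistic function or the standard Gaussian distribution function. Let $\mX\in\R^{n\times d}$, let $\kappa\ge1+\norm{\mX}^2/\mu$ be given, and let
\[
\frac{d\pi}{dx}(x)\propto\exp\left(-\frac\mu2\norm x^2-g(x)\right)\prod_{i\in[n]}\chi\big((\mX x)_i\big),
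\]
where $g$ is convex and has an RGO. Given the mode, $\pi$ can be sampled to total variation $\eps$ with $\tO(\sqrt\kappa)$ products with $\mX$ and $\mX^\top$, $\tO(\kappa)$ RGO calls, and $\tO(\kappa(n+d))$ further operations.
\end{corollary}

\paragraph{What we do not prove.} We do not determine the gradient complexity when both the smooth term $f$ and the convex term $g$ are arbitrary. We also do not determine the RGO complexity of \eqref{eq:target} when $\kappa\gg d$ and large $\lambda$ is allowed.

\subsection{Previous work}\label{ssec:prev}

\paragraph{Composite densities.} Table~\ref{tab:prior} lists high-accuracy bounds in the RGO model. An earlier sampler \cite{MFWB22} used a stronger oracle and a Lipschitz $g$. For quadratic $f$, an auxiliary Gaussian variable separates $\mA$ from $g$ with no bias. This is the Hubbard--Stratonovich transform, used for simulation in \cite{MCBP18} and for functional inequalities in \cite{BB19}. Together with the contraction argument of \cite[Lemma 2]{LST21}, it gives $\tO(\kappa)$ queries to both oracles. We regard this as the baseline, and our contribution is the improvement from $\kappa$ to $\sqrt\kappa$ products at no polynomial cost in $d$ or in RGO calls. Obtaining separate optimal counts for two oracles is known in optimization as gradient sliding \cite{Lan16}.

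\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Smooth term & Gradients & RGO calls\\\hline
\cite{LST21} & general & $\kappa d$ & $\kappa d$\\
\cite{LC26} & general & $\kappa\sqrt d$ & $\kappa\sqrt d$\\
Gaussian augmentation & quadratic & $\kappa$ & $\kappa$\\
Theorem~\ref{thm:main} & quadratic & $\sqrt\kappa$ & $\kappa$\\\hline
Lower bounds (\cite{CdDL24,ZS26}, Theorem~\ref{thm:lower}) & quadratic & $\min(\sqrt\kappa,d)$ & $\min(\kappa,d)$\\\hline
\end{tabular}
\caption{Sampling from $\exp(-f-g)$ for arbitrary convex $g$, omitting logarithmic factors.}\label{tab:prior}
\end{table}

\paragraph{Acceleration.} For Gaussians with $g=0$, overrelaxation \cite{Adl81} and Chebyshev methods \cite{FP17} are classical. In continuous time, underdamped Langevin dynamics converges at the accelerated rate in $L^2$ \cite{CLW23} and in relative entropy \cite{Lu26}. The latter proof uses an optimal transport correction to the entropy, and our second-difference inequality is a discrete relative of that idea.

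The closest algorithms are the proximal bouncy particle sampler \cite{CCLZ26} and reflected proximal dynamics \cite{YGC26}. Both alternate a reflection of the auxiliary variable with a half-period of oscillation, and we take this pattern from them. They treat smooth, non-composite targets with $\tO(\sqrt\kappa d^{1/4})$ gradients from a warm start. Without a warm start, \cite{YGC26} obtains $\tO(\kappa^{6/7}d^{1/4})$. Our half-period is driven by RGO samples alone, and our analysis starts from a point mass.

\paragraph{Dimension dependence.} For smooth, non-composite targets, $C_a\kappa(\kappa d/\eps)^{a}$ gradients suffice for every fixed $a>0$ \cite{Ope26,GYH26}. Polylogarithmic dimension dependence for regression posteriors was obtained in \cite{LSV18} under an incoherence condition on the data. Neither result is accelerated.

\subsection{Technical overview}\label{ssec:overview}

\paragraph{Two auxiliary variables.} We connect $x$ to a variable $y$, and $y$ to a variable $w$, by Gaussian links. The function $g$ acts only on $x$, and a modified quadratic acts only on $w$. The $x$-marginal is exactly $\pi$. Given $y$, the variable $w$ is Gaussian, so we can reflect it through its mean with logarithmically many products. Given $w$, the law of $y$ does not involve $\mA$. We nearly reflect $y$ by letting it oscillate for half a period while the RGO redraws $x$ about $\sqrt\kappa$ times. Each of these moves preserves the joint law exactly, which is why no power of $d$ appears.

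\paragraph{A second-difference inequality.} Alternating the two moves gives a sequence $z_0,z_1,\dots$ of $y$'s and $w$'s. Let $D_k$ be the squared Wasserstein distance of $z_k$ from equilibrium. Let $K_k$ be the relative entropy of $z_{k-1}$ given $z_k$, which plays the role of kinetic energy. Up to logarithms, we show that on average
\[
D_{k+1}-2D_k+D_{k-1}\le O(K_k)-\Omega(\mu D_k).
\]
The main point is that RGO samples can be coupled to be firmly nonexpansive in mean square, like a proximal map. Their randomness is then absorbed by the drift they produce. Stopping at a random time of order $\sqrt\kappa$ either shrinks the Wasserstein distance or dissipates a proportionate amount of entropy.

\paragraph{From distance back to entropy.} Repeating this $O(B)$ times turns a relative entropy $\mathcal E$ into a squared distance $\mathcal E/(B\mu)$. As in \cite[Lemma 4]{LST21}, one proximal step of length about $1/(B\mu)$ turns that distance into relative entropy $\mathcal E/2$. This step is an instance of our own problem with condition number about $\kappa/B$, so we recurse. With $\ell$ halvings per level, the number of moves satisfies $T(\kappa)\le\tO(\ell B\sqrt\kappa)+(\ell+1)\,T(\kappa/B)$. This gives $\tO(\sqrt\kappa)$ once $\sqrt B\ge2(\ell+1)$.

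\subsection{Roadmap}

Section~\ref{sec:prelims} collects preliminaries. Section~\ref{sec:framework} proves Theorem~\ref{thm:main} from a guarantee on a base routine, and Section~\ref{sec:apps} derives the corollaries. Section~\ref{sec:base} constructs and analyzes the base routine. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Two scalar calculations are in Appendix~\ref{app:deferred}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean and operator norms, and $\lt Z:=(\E\norm Z^2)^{1/2}$ for a random vector $Z$. We write $W_2$ for the $2$-Wasserstein distance and $d_{\mathrm{KL}}$ for relative entropy. The symbols $\lesssim$ and $\asymp$ hide universal constants. A distribution is $a$-strongly logconcave if its negative log-density, which may take the value $\infty$, is $a$-strongly convex. Optimal couplings are always chosen measurably in their parameters \cite[Corollary 5.22]{Vil09}. Algorithms use real arithmetic and Gaussian draws.

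\subsection{Technical facts}

We freely use Pinsker's inequality, the chain rule and data processing inequality for $d_{\mathrm{KL}}$, and convexity of $d_{\mathrm{KL}}$ and $W_2^2$ under mixtures.

\begin{fact}[\cite{BE85,OV00}]\label{fact:lsi}
Let $\nu$ be $a$-strongly logconcave. Then $W_2^2(\rho,\nu)\le\frac2a\kl\rho\nu$ for all $\rho$. If $d\rho\propto e^{-\varphi}d\nu$ with $\varphi$ locally Lipschitz, then $\kl\rho\nu\le\frac1{2a}\E_\rho\norm{\nabla\varphi}^2$.
\end{fact}

\begin{fact}[\cite{DM19}]\label{fact:mode}
If $\nu$ is $a$-strongly logconcave on $\R^d$ with mode $x^*$, then $\E_\nu\norm{x-x^*}^2\le d/a$.
\end{fact}

The next fact follows by applying joint convexity of $d_{\mathrm{KL}}$ to an optimal coupling.

\begin{fact}\label{fact:reg}
If a Markov kernel satisfies $\kl{\mathcal K_y}{\mathcal K_{y'}}\le c\norm{y-y'}^2$ for all $y,y'$, then $\kl{\rho\mathcal K}{\nu\mathcal K}\le c\,W_2^2(\rho,\nu)$.
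\end{fact}

\begin{lemma}[Firm nonexpansiveness]\label{lem:firm}
Let $x$ and $x'$ be optimally coupled outputs of an RGO for a convex function, with the same $\lambda$ and centers $y$ and $y'$. Let $R:=(y-x)-(y'-x')$. Then
\[
\E\norm{x-x'}^2\le\E\ip{y-y'}{x-x'}\qquad\text{and}\qquad\E\norm R^2\le\E\ip{y-y'}R .
\]
In particular, $\lt{x-x'}$ and $\lt R$ are at most $\norm{y-y'}$.
\end{lemma}
\begin{proof}
The log-ratio of the two densities at $z$ is $\ip{y-y'}z/\lambda$ plus a constant. So the two relative entropies between them sum to $\E\ip{y-y'}{x-x'}/\lambda$. By Fact~\ref{fact:lsi}, each is at least $\E\norm{x-x'}^2/(2\lambda)$. This gives the first inequality, and expanding $\norm R^2$ gives the second. The last claim follows by Cauchy--Schwarz.
\end{proof}

\section{Accelerated reduction framework}\label{sec:framework}

In this section and Section~\ref{sec:base} we rescale space so that $L=\frac12$ and $\mu=\frac1{2\kappa}$.

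\subsection{Expanding the space}\label{ssec:expand}

Let $\mC:=\mA(\id-\mA)^{-1}$, so that $\mu\id\preceq\mC\preceq\id$ and $\mC^{-1}+\id=\mA^{-1}$. The joint density
\begin{equation}\label{eq:joint}
\propto\exp\left(-g(x)-\tfrac12\norm{x-y}^2-\tfrac12y^\top\mC y\right)
\end{equation}
then has $x$-marginal $\pi$. Its conditional laws are $x\mid y\sim\oracle(1,y)$ and $y\mid x\sim\Nor((\id-\mA)x,\id-\mA)$. Define
\[
G(y):=-\log\int e^{-g(x)-\frac12\norm{x-y}^2}dx,\qquad
\frac{d\nu_{\mH,b}}{dy}(y)\propto\exp\left(-G(y)-\tfrac12y^\top\mH y+\ip by\right).
\]
The $y$-marginal of \eqref{eq:joint} is $\nu_{\mC,0}$, so it suffices to sample from this law. The function $G$ is convex by Pr\'ekopa's theorem. Since $\nabla G(y)=y-\E[\oracle(1,y)]$, Lemma~\ref{lem:firm} shows that $\nabla G$ is $1$-Lipschitz.

We now add the second variable. Let $0<h\le\frac19$ and $0\prec\mH\preceq3\id$, and let $\mS$ be symmetric with $\mS^2=\id-h\mH$. Let $\Pi$ be the law of $(y,w)$ when $y\sim\nu_{\mH,b}$ and
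\[
w\mid y\;\sim\;p_y:=\Nor\left(\mS^2y+hb,\;h\mS^2\right).
\]
The terms of $\log p_y(w)$ that involve $y$ are $\frac1h\ip wy-\frac1{2h}\norm y^2+\frac12y^\top\mH y-\ip by$. The last two cancel against $\nu_{\mH,b}$. Hence the law of $y$ given $w$ is
\[
q_w(y)\propto\exp\left(-G(y)-\tfrac1{2h}\norm{y-w}^2\right),
\]
which does not depend on $\mH$ or $b$. It is an RGO for $G$, and it is the $y$-marginal of
\begin{equation}\label{eq:givenw}
\propto\exp\left(-g(x)-\tfrac12\norm{x-y}^2-\tfrac1{2h}\norm{y-w}^2\right).
\end{equation}
Set $\alpha:=\frac h{1+h}$. Under \eqref{eq:givenw}, $x\sim\oracle(1+h,w)$ and $y\mid x\sim\Nor(w+\alpha(x-w),\alpha\id)$. So one RGO call gives an exact draw from $q_w$.

\subsection{The base routine}

We prove the following in Section~\ref{sec:base}.

\begin{proposition}\label{prop:glide}
There are universal constants $c_0\in(0,\frac19]$ and $C_1$ with the following property. Let $\bmu\in(0,1]$ and $\bmu\id\preceq\mH\preceq3\id$. Let $m\ge\max(4,\bmu^{-1/2})$ be an integer, and let $h=c_0/\log m$. Then $\Glide(\mH,b,\bmu,\cdot)$ (Algorithm~\ref{alg:glide}) is a Markov kernel preserving $\nu=\nu_{\mH,b}$. It uses $O((h\bmu)^{-1/2})$ products with $\mS$ and $O(m(h\bmu)^{-1/2})$ RGO calls. If its input has law $\rho$ with $\kl\rho\nu<\infty$, its output law $\rho'$ satisfies
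\begin{equation}\label{eq:glide}
\bmu\,W_2^2(\rho',\nu)+C_1\kl{\rho'}\nu\le\frac\bmu2W_2^2(\rho,\nu)+C_1\kl\rho\nu .
\end{equation}
\end{proposition}

\subsection{The recursion}

Fix an integer $\ell\ge3$, to be chosen later, and set
\[
m:=4+\lceil\mu^{-1/2}\rceil,\quad h:=\frac{c_0}{\log m},\quad B:=4(\ell+1)^2,\quad P:=\lceil2B(2+C_1)\rceil,\quad\zeta:=\mu2^{-\ell/2}.
\]
Let $\mu_j:=B^j\mu$, and let $J\ge0$ be the largest index with $\mu_J\le1$. Level $j$ of the recursion would ideally use the matrix $\mC_j:=\mC+(\mu_j-\mu)\id$. We use a nearby matrix for which $\mS$ can be applied exactly.

\begin{lemma}\label{lem:poly}
For each $0\le j\le J$ there is a polynomial $\mS_j$ in $\mA$, of degree $O(\log\frac1{h\zeta})$, such that $\mH_j:=(\id-\mS_j^2)/h$ satisfies $\mC_j\preceq\mH_j\preceq\mC_j+\zeta\id$. In particular, $\mu_j\id\preceq\mH_j\preceq3\id$.
\end{lemma}
\begin{proof}
Let $s(a):=\big(1-h(\frac a{1-a}+\mu_j-\mu+\frac\zeta2)\big)^{1/2}$. On the complex disc $|a|\le\frac34$, the subtracted term has modulus at most $\frac92h\le\frac12$. So $s$ is analytic there and bounded by $2$. Its Taylor polynomial of degree $k$ therefore has error at most $4(2/3)^k$ on $[0,\frac12]$. Choose $k$ so that this is at most $h\zeta/6$. Since $0\le s\le1$ on $[0,\frac12]$, the square of the polynomial is within $h\zeta/2$ of $s^2$ on the spectrum of $\mA$.
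\end{proof}

Write $\Delta_{\mH,b}(y):=\E_{z\sim\nu_{\mH,b}}\norm{z-y}^2$.

\begin{lemma}\label{lem:perturb}
Let $\mH,\mH'\succeq\bmu\id$ with $\norm{\mH'-\mH}\le\zeta\le\bmu$. Let $y\in\R^d$ and $b':=b+(\mH'-\mH)y$. Then
\[
\tvd{\nu_{\mH,b}}{\nu_{\mH',b'}}\le\frac\zeta\bmu\sqrt{\bmu\,\Delta_{\mH,b}(y)}\qquad\text{and}\qquad\Delta_{\mH',b'}(y)\le4\Delta_{\mH,b}(y).
\]
\end{lemma}
\begin{proof}
Up to a constant, the potentials differ at $z$ by $\frac12(z-y)^\top(\mH'-\mH)(z-y)$. Fact~\ref{fact:lsi} gives $\kl{\nu_{\mH,b}}{\nu_{\mH',b'}}\le\zeta^2\Delta_{\mH,b}(y)/(2\bmu)$, and then bounds the squared Wasserstein distance by $\Delta_{\mH,b}(y)$. Apply Pinsker's inequality and the triangle inequality.
\end{proof}

\begin{algorithm}[ht]
\caption{$\Acc(j,b,y)$: approximate sample from $\nu_{\mH_j,b}$, started at $y$}\label{alg:acc}
\begin{algorithmic}[1]
\If{$j=J$}
\State Repeat $1+\lceil\ell B/h\rceil$ times: draw $w\sim p_y$ (for $\mH_J$ and $b$), then $y\sim q_w$
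\State \Return $y$
\EndIf
\State $\lambda\gets1/(\mu_{j+1}-\mu_j)$
\For{$t=0,1,\dots,\ell$}
\If{$t\ge1$}
\State Draw $r$ uniformly from $\{0,\dots,P-1\}$, and apply $y\gets\Glide(\mH_j,b,\mu_j,y)$ $r$ times\label{line:glide}
\EndIf
\State Draw $v\sim\Nor(y,\lambda\id)$\label{line:noise}
\State $y\gets\Acc\big(j+1,\;b+\lambda^{-1}v+(\mH_{j+1}-\mH_j-\lambda^{-1}\id)y,\;y\big)$\label{line:rec}
\EndFor
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:recursion}
Let $\eps_j:=B^{2(J-j)}\sqrt{B/h}\;2^{-\ell/2}$. For all $b$ and $y_0$, the output of $\Acc(j,b,y_0)$ is within total variation $\eps_j\sqrt{\mu_j\Delta_{\mH_j,b}(y_0)}$ of $\nu_{\mH_j,b}$.
\end{lemma}
\begin{proof}
Write $\nu:=\nu_{\mH_j,b}$ and $\Delta:=\Delta_{\mH_j,b}(y_0)=W_2^2(\delta_{y_0},\nu)$. We use downward induction on $j$.

\paragraph{The last level.} Let $j=J$. The kernel $p$ contracts $W_2$ by $1-h\mu_J$, and $q$ does not expand it by Lemma~\ref{lem:firm}. Since $B\mu_J>1$, after $\lceil\ell B/h\rceil$ rounds the distance to $\nu$ is at most $e^{-\ell}\sqrt\Delta$. Also $\kl{p_y}{p_{y'}}\le\norm{y-y'}^2/(2h)$. By Fact~\ref{fact:reg}, the final round gives relative entropy at most $e^{-2\ell}\Delta/(2h)$. Pinsker's inequality and $B\mu_J>1$ give the claim.

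\paragraph{An ideal run.} Let $j<J$, and first replace Line~\ref{line:rec} by an exact draw from
\[
\nu_v:=\nu_{\mH_j+\lambda^{-1}\id,\;b+\lambda^{-1}v}.
\]
Lines~\ref{line:noise}--\ref{line:rec} are then one step of the proximal sampler of \cite{LST21}, which preserves $\nu$. By Fact~\ref{fact:reg} and $\lambda^{-1}\le B\mu_j$, this step sends any law $\rho$ to a law with relative entropy at most
\begin{equation}\label{eq:prox}
\tfrac12B\mu_jW_2^2(\rho,\nu).
\end{equation}
So after round $t=0$ the relative entropy is at most $\frac12B\mu_j\Delta$, and it never increases afterwards.

Suppose a later round starts with relative entropy $\mathcal E$, and let $\rho_r$ be the law after $r$ applications of $\Glide$. Summing \eqref{eq:glide} and using Fact~\ref{fact:lsi},
\[
\frac{\mu_j}2\sum_{r=0}^{P-1}W_2^2(\rho_r,\nu)\le\mu_jW_2^2(\rho_0,\nu)+C_1\mathcal E\le(2+C_1)\mathcal E .
\]
Hence the mixture $\rho$ produced by Line~\ref{line:glide} has $\mu_jW_2^2(\rho,\nu)\le\mathcal E/B$. By \eqref{eq:prox}, the round ends with relative entropy at most $\mathcal E/2$. The ideal output is therefore within total variation $2^{-\ell/2}\sqrt{B\mu_j\Delta}$ of $\nu$.

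\paragraph{The actual run.} By Fact~\ref{fact:lsi}, every ideal iterate $y$ has a law within $W_2$ distance $\sqrt{B\Delta}$ of $\nu$. Thus $\lt{y-y_0}\le2\sqrt{B\Delta}$. At a proximal step with input $y$, let $\Delta':=\E_{z\sim\nu_v}\norm{z-y}^2$. The input and output of the step are both ideal iterates, so $\E\Delta'\le16B\Delta$ in the ideal run.

Lemma~\ref{lem:poly} gives $\norm{\mH_{j+1}-\mH_j-\lambda^{-1}\id}\le\zeta$. By Lemma~\ref{lem:perturb} and the inductive hypothesis, given $(y,v)$ the output of Line~\ref{line:rec} is within total variation $(2\eps_{j+1}+2^{-\ell/2})\sqrt{\mu_{j+1}\Delta'}$ of $\nu_v$. Couple the two runs until they first disagree, and sum these bounds in expectation along the ideal run. The total error, divided by $\sqrt{\mu_j\Delta}$, is at most
\[
\sqrt B\,2^{-\ell/2}+4B(\ell+1)\left(2\eps_{j+1}+2^{-\ell/2}\right)\le7B^{3/2}\eps_{j+1}\le\eps_j .
\]
Here we used $\ell+1=\sqrt B/2$, $2^{-\ell/2}\le\eps_{j+1}$, and $\sqrt B\ge8$.
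\end{proof}

\subsection{Putting it together: proof of Theorem~\ref{thm:main}}

Set $y_0:=(\id-\mA)x_0$, compute $y\gets\Acc(0,(\mH_0-\mC)y_0,y_0)$, and return $\oracle(1,y)$. The linear term is computable because $\mC y_0=\mA x_0$.

\paragraph{Accuracy.} The law of $y\mid x$ in \eqref{eq:joint} gives $\mu\Delta_{\mC,0}(y_0)\le M+\mu d\le2M$. By Lemmas~\ref{lem:perturb} and~\ref{lem:recursion}, and since $B^J\le1/\mu$, the total variation error is at most
\[
\left(2\eps_0+2^{-\ell/2}\right)\sqrt{2M}\le5\mu^{-2}\sqrt{BM/h}\;2^{-\ell/2}.
\]
This is at most $\eps$ for some $\ell=\Theta(\log\frac{\kappa M}\eps)$. For this choice $1/h=O(\ell)$, and each $\mS_j$ has degree $O(\ell)$.

\paragraph{Cost.} There are $(\ell+1)^j=2^{-j}B^{j/2}$ calls at level $j$. For $j<J$, each makes $O(\ell B)=O(\ell^3)$ calls to $\Glide$. We have
\[
\sum_{j<J}2^{-j}B^{j/2}\cdot\ell^3\cdot(h\mu_j)^{-1/2}=O\left(\ell^{3.5}\sqrt\kappa\right).
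\]
By Proposition~\ref{prop:glide}, these levels use $O(\ell^{4.5}\sqrt\kappa)$ products with $\mA$ and $O(m\ell^{3.5}\sqrt\kappa)=O(\ell^{3.5}\kappa)$ RGO calls. Forming the linear terms in Line~\ref{line:rec} costs less. Level $J$ has at most $\mu^{-1/2}$ calls of $O(\ell^4)$ rounds each, for $O(\ell^5\sqrt\kappa)$ products and $O(\ell^4\sqrt\kappa)$ RGO calls. Every RGO call has step $1$ or $1+h$, which is at most $1/L$. \qed

\section{Runtimes for structured posteriors}\label{sec:apps}

Corollary~\ref{cor:sep} is immediate from Theorem~\ref{thm:main} and Fact~\ref{fact:mode}. For Corollary~\ref{cor:glm}, we write each likelihood factor as the convolution of a logconcave function $\psi$ with $\Nor(0,\tau)$. For the probit link this is exact, with $\psi=\mathbf 1_{[0,\infty)}$ and $\tau=1$ \cite{AC93}. For the logistic link we use the following lemma, proved in Appendix~\ref{app:logistic}.

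\begin{lemma}\label{lem:logistic}
Let $\sigma(s):=1/(1+e^{-s})$. For an integer $k\ge1$, set
\[
\tau:=\frac1{200k},\qquad\psi:=\sum_{i=0}^{k-1}\frac{(-\tau/2)^i}{i!}\sigma^{(2i)} .
\]
Then $\psi$ is positive and logconcave, and $|\psi*\Nor(0,\tau)-\sigma|\le4\cdot20^{-k}\sigma$ everywhere.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
Let $\beta:=\sqrt{\mu\kappa}\ge\norm\mX$, and consider the density on $(x,s)\in\R^d\times\R^n$
\begin{equation}\label{eq:latent}
\propto\exp\left(-\frac\mu2\norm x^2-\frac1{2\tau}\norm{\mX x-\beta s}^2-g(x)\right)\prod_{i\in[n]}\psi(\beta s_i).
\end{equation}
In the probit case its $x$-marginal is $\pi$. In the logistic case, a choice $k=O(\log\frac n\eps)$ makes the density ratio between this marginal and $\pi$ lie in $[1-\frac\eps2,1+\frac\eps2]$.

The density \eqref{eq:latent} has the form \eqref{eq:target}. Its quadratic form $Q:=\mu\norm x^2+\frac1\tau\norm{\mX x-\beta s}^2$ satisfies
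\[
\norm x^2+\norm s^2\le3\norm x^2+2\norm{\beta^{-1}\mX x-s}^2\le\frac3\mu Q,\qquad
Q\le\left(\mu+\frac{2\beta^2}\tau\right)\left(\norm x^2+\norm s^2\right).
\]
So the condition number is at most $9\kappa/\tau=\tO(\kappa)$. A product with the matrix of $Q$ costs one product with each of $\mX$ and $\mX^\top$. An RGO call for the remaining convex term costs one call for $g$ and $n$ one-dimensional draws.

It remains to give a starting point. Let $x^*$ be the mode of $\pi$, and let $s^*(x)$ be the mode of $s\mid x$. This is a proximal map applied to $\beta^{-1}\mX x$, so it is $1$-Lipschitz in $x$. By Fact~\ref{fact:mode} and the density ratio bound, $\E\norm{x-x^*}^2\le2d/\mu$ and $\E\norm{s-s^*(x)}^2\le n\tau/\beta^2\le n/\mu$. Hence Theorem~\ref{thm:main} applies from $(x^*,s^*(x^*))$, with $M=O(n+d)$ and accuracy $\eps/2$.
\end{proof}

\section{Overrelaxation with a restricted Gaussian oracle}\label{sec:base}

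We now prove Proposition~\ref{prop:glide}, in the notation of Section~\ref{ssec:expand}. The angle $\vartheta$ in Algorithm~\ref{alg:turn} is specified in Lemma~\ref{lem:coeff}.

\begin{algorithm}[ht]
\caption{$\Glide(\mH,b,\bmu,y)$}\label{alg:glide}
\begin{algorithmic}[1]
\State $N\gets1+\lceil20(h\bmu)^{-1/2}\rceil$
\State Draw $k_*\in\{1,\dots,N-1\}$ with $\Pr[k_*=k]\propto N-k$
\State $z_0\gets y$, and draw $z_1\sim p_y$
\For{$k=1,\dots,k_*-1$}
\State If $k$ is odd, $z_{k+1}\gets\Turn(z_k,z_{k-1})$
\State If $k$ is even, $z_{k+1}\gets2(\mS^2z_k+hb)-z_{k-1}$
\EndFor
\State \Return $z_{k_*}$ if $k_*$ is even, and a draw from $q_{z_{k_*}}$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Turn(w,y_0)$}\label{alg:turn}
\begin{algorithmic}[1]
\State Draw $v_0\sim\Nor(0,\alpha\id)$
\For{$i=0,\dots,m-1$}
\State $x_i\gets\oracle(1,y_i)$ and $c_i\gets w+\alpha(x_i-w)$
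\State $y_{i+1}\gets c_i+(y_i-c_i)\cos\vartheta+v_i\sin\vartheta$
\State $v_{i+1}\gets-(y_i-c_i)\sin\vartheta+v_i\cos\vartheta$
\EndFor
\State \Return $y_m$
\end{algorithmic}
\end{algorithm}

\subsection{Stationarity}

Suppose $(y_i,v_i)\sim q_w\otimes\Nor(0,\alpha\id)$. Then $(x_i,y_i)$ has the law \eqref{eq:givenw}. Given $x_i$, the vectors $y_i-c_i$ and $v_i$ are independent with law $\Nor(0,\alpha\id)$, and a rotation preserves this. So every iteration of $\Turn(w,\cdot)$ preserves $q_w\otimes\Nor(0,\alpha\id)$. The even steps of $\Glide$ reflect $w$ through the mean of $p_y$, which preserves $p_y$. Both steps therefore preserve $\Pi$, and $\Glide$ preserves $\nu$. The costs in Proposition~\ref{prop:glide} can be read off the algorithms.

For the analysis, let $z_0\sim\rho$ and continue the sequence to $z_N$, independently of $k_*$. Let $\nu_k$ be the $y$-marginal of $\Pi$ for even $k$ and the $w$-marginal for odd $k$. Define
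\[
D_k:=W_2^2(\mathrm{law}(z_k),\nu_k),\qquad
K_k:=\begin{cases}\E\,\kl{\mathrm{law}(z_{k-1}\mid z_k)}{q_{z_k}}&k\text{ odd},\\[2pt]
\E\,\kl{\mathrm{law}(z_{k-1}\mid z_k)}{p_{z_k}}&k\ge2\text{ even}.\end{cases}
\]
The pair $(z_0,z_1)$ has relative entropy $\kl\rho\nu$ with respect to $\Pi$. By data processing, later consecutive pairs, ordered as $(y,w)$, have no more. The chain rule then gives
\begin{equation}\label{eq:chain}
\kl{\mathrm{law}(z_k)}{\nu_k}+K_k\le\kl\rho\nu .
\end{equation}
In particular, all $K_k$ and $D_k$ are finite.

\subsection{Second differences}

\begin{lemma}[Reflection]\label{lem:even}
For even $k\ge2$, $\;D_{k-1}+D_{k+1}\le2(1-h\bmu)D_k+4hK_k$.
\end{lemma}
\begin{proof}
Couple $y:=z_k$ optimally with $y^*\sim\nu$. Write $z_{k-1}=\mS^2y+hb+\xi$. Given $(y,y^*)$, draw $\xi$ from its law given $y$, optimally coupled with $\xi^*\sim\Nor(0,h\mS^2)$. Fact~\ref{fact:lsi} gives $\lt{\xi-\xi^*}^2\le2hK_k$. Since $\xi^*$ is independent of $y^*$, both points $\mS^2y^*+hb\pm\xi^*$ have law $\nu_1$. The parallelogram law gives
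\[
D_{k-1}+D_{k+1}\le2\lt{\mS^2(y-y^*)}^2+2\lt{\xi-\xi^*}^2 .
\]
Finally, $\norm{\mS^2}^2\le(1-h\bmu)^2\le1-h\bmu$.
\end{proof}

For the half-turn, put $u_i:=y_i-w$, $r_i:=y_i-x_i$, and $\delta:=1-\cos\vartheta$. Since $y_i-c_i=(1-\alpha)u_i+\alpha r_i$, the update is the forced linear recursion
\[
\begin{pmatrix}u_{i+1}\\v_{i+1}\end{pmatrix}
=\mT\begin{pmatrix}u_i\\v_i\end{pmatrix}-\alpha\begin{pmatrix}\delta\\\sin\vartheta\end{pmatrix}r_i,
\qquad
\mT:=\begin{pmatrix}1-(1-\alpha)\delta&\sin\vartheta\\-(1-\alpha)\sin\vartheta&\cos\vartheta\end{pmatrix}.
\]
Let $\gamma_j:=(1,0)\mT^j(1,0)^\top$ and $\beta_j:=(1,0)\mT^j(\delta,\sin\vartheta)^\top$. The next lemma, proved in Appendix~\ref{app:coeff}, says that $\vartheta$ can be tuned so that the unforced motion almost reverses $u$, while all forces enter $u_m$ with the same sign.

\begin{lemma}\label{lem:coeff}
For $m\ge4$ and $0<\alpha\le\frac19$, there is an angle $\vartheta$ such that $|\gamma_j|\le2$ for $0\le j\le m$, $|1+\gamma_m|\le5\alpha/m$, and $\beta_0,\dots,\beta_{m-1}$ are positive with
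\[
\sum_{j<m}\beta_j\asymp1,\qquad\max_{j<m}\beta_j\lesssim\frac1m,\qquad\sum_{j<m}\frac1{\beta_j}\lesssim m^2\log m .
\]
\end{lemma}

\begin{lemma}[Half-turn]\label{lem:odd}
If $c_0$ is small enough, there is a universal $C_0\ge4$ such that for odd $k$,
\[
D_{k-1}+D_{k+1}\le\left(2+\frac{h^2}{m^2}\right)D_k+C_0hK_k .
\]
\end{lemma}
\begin{proof}
We run $\Turn$ on $(w,y_0):=(z_k,z_{k-1})$ and on a stationary pair $(w^*,y_0^*)$, marking the second run with stars. The runs are coupled as follows.
\begin{enumerate}
\item Couple $w$ optimally with $w^*\sim\nu_1$.
\item Given $(w,w^*)$, draw $y_0$ from its law given $w$ and $y_0^*\sim q_{w^*}$, with $u_0$ and $u_0^*$ optimally coupled.
\item Use the same $v_0$, and in every iteration couple $x_i$ and $x_i^*$ optimally given the past.
\end{enumerate}
Given $(w,w^*)$, every $y_i^*$ then has law $q_{w^*}$. Define
\[
W:=w-w^*,\qquad U_i:=u_i-u_i^*,\qquad R_i:=r_i-r_i^*,
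\]
\[
V:=\max_{0\le j\le m}\lt{U_j},\qquad Q:=\sum_{i<m}\beta_{m-1-i}\lt{R_i}^2 .
\]
We have $\lt W^2=D_k$ and $y_i-y_i^*=W+U_i$. The linear recursion gives
\begin{equation}\label{eq:duhamel}
U_j=\gamma_jU_0-\alpha\sum_{i<j}\beta_{j-1-i}R_i .
\end{equation}

\paragraph{The forces dissipate.} By Lemma~\ref{lem:firm}, $\lt{R_i}^2\le\E\ip{W+U_i}{R_i}$. Hence $2\E\ip W{R_i}\ge\lt{R_i}^2-V^2$. Both $y_0^*$ and $y_m^*$ have law $\nu$, so by \eqref{eq:duhamel} and Lemma~\ref{lem:coeff},
\begin{align}
D_{k-1}+D_{k+1}-2D_k&\le\lt{W+U_0}^2+\lt{W+U_m}^2-2\lt W^2\notag\\
&\le2(1+\gamma_m)\E\ip W{U_0}-2\alpha\sum_{i<m}\beta_{m-1-i}\E\ip W{R_i}+2V^2\notag\\
&\le\frac{10h}m\sqrt{D_k}\,V-\alpha Q+O(V^2)\;\le\;\frac{h^2}{m^2}D_k-\frac h2Q+O(V^2).\label{eq:dissip}
\end{align}

\paragraph{The displacements stay close.} By \eqref{eq:duhamel}, Cauchy--Schwarz, and Lemma~\ref{lem:coeff},
\begin{equation}\label{eq:V}
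V\le2\lt{U_0}+\alpha\Big(\max_{j<m}\beta_j\Big)\Big(\sum_{j<m}\beta_j^{-1}\Big)^{1/2}\sqrt Q\le2\lt{U_0}+O\left(h\sqrt{Q\log m}\right).
\end{equation}
To bound $U_0$, let $\bar q_w(u)\propto\exp(-G(w+u)-\frac1{2h}\norm u^2)$ be the law of $y-w$ for $y\sim q_w$. It is $\frac1h$-strongly logconcave, so Fact~\ref{fact:lsi} gives
\[
\E\,W_2^2(\mathrm{law}(u_0\mid w),\bar q_w)\le2hK_k,\qquad
W_2^2(\bar q_{w^*},\bar q_w)\le h^2\,\E_{u\sim\bar q_{w^*}}\norm{\nabla G(w+u)-\nabla G(w^*+u)}^2 .
\]
In the last expectation we may take $u=u_i^*$ for any $i<m$. Recall that $\nabla G$ is $1$-Lipschitz, and that $\nabla G(y_i)-\nabla G(y_i^*)$ is the conditional mean of $R_i$ given $(y_i,y_i^*)$. Thus
\[
\lt{\nabla G(w+u_i^*)-\nabla G(w^*+u_i^*)}\le\lt{U_i}+\lt{\nabla G(y_i)-\nabla G(y_i^*)}\le V+\lt{R_i}.
\]
Since $\sum_j\beta_j\asymp1$, some $i$ has $\lt{R_i}\lesssim\sqrt Q$. The triangle inequality for $W_2$ now yields
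\[
\lt{U_0}\le\sqrt{2hK_k}+hV+O(h\sqrt Q).
\]
Substituting this in \eqref{eq:V} and using $h\le\frac19$, we get $V^2\lesssim hK_k+h^2Q\log m=hK_k+c_0hQ$. None of the hidden constants depend on $c_0$. So for small $c_0$, the term $-\frac h2Q$ in \eqref{eq:dissip} absorbs the multiple of $Q$, which proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:glide}}

It remains to prove \eqref{eq:glide}. Let $\Sigma_K$ be the sum of $(N-k)K_k$ over $1\le k<N$. Let $\Sigma_{\mathrm e}$ and $\Sigma_{\mathrm o}$ be the sums of $(N-k)D_k$ over the even and the odd $k$ in this range. The kernel $p$ contracts $W_2$, so $D_1\le D_0$. Summation by parts gives
\[
\sum_{k=1}^{N-1}(N-k)(D_{k+1}-2D_k+D_{k-1})=D_N-D_0-N(D_1-D_0)\ge-D_0 .
\]
We have $h^2/m^2\le h\bmu/2$, so Lemmas~\ref{lem:even} and~\ref{lem:odd} imply
\[
2h\bmu\Sigma_{\mathrm e}\le D_0+C_0h\Sigma_K+\tfrac12h\bmu\Sigma_{\mathrm o}.
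\]
Lemma~\ref{lem:even} also gives $D_{k+1}\le2D_k+4hK_k$ for even $k\ge2$. Hence
\[
\Sigma_{\mathrm o}\le ND_0+2\Sigma_{\mathrm e}+4h\Sigma_K .
\]
The last two displays give $h\bmu\Sigma_{\mathrm e}\le(1+\frac12h\bmu N)D_0+(C_0+2h\bmu)h\Sigma_K$. With $C_1:=3C_0+2$, it follows that
\[
h\bmu(\Sigma_{\mathrm e}+\Sigma_{\mathrm o})\le\left(3+\tfrac52h\bmu N\right)D_0+C_1h\Sigma_K .
\]
Dividing by $h\binom N2$ and using the choice of $N$,
\[
\bmu\,\E D_{k_*}\le\left(\frac6{h\bmu N(N-1)}+\frac5{N-1}\right)\bmu D_0+C_1\E K_{k_*}\le\frac\bmu2D_0+C_1\E K_{k_*}.
\]
The final draw from $q$ maps $\nu_1$ to $\nu$, and increases neither $W_2$ nor relative entropy. By convexity and \eqref{eq:chain}, $W_2^2(\rho',\nu)\le\E D_{k_*}$ and $\kl{\rho'}\nu\le\kl\rho\nu-\E K_{k_*}$. These bounds prove \eqref{eq:glide}. \qed

\section{A lower bound on oracle calls}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by hiding a weak force in a flat direction of $\mA$. Calls with small $\lambda$ are too noisy to see the force. Calls with large $\lambda$ land in a region where it is switched off.

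\paragraph{The instances.} Take $L=1$, $\mu=1/\kappa$, and $n:=d-2\ge100$. Write $x=(u/\sqrt\mu,\,s/\sqrt\mu,\,z)$ with $u,s\in\R$ and $z\in\R^n$, and let $\mA:=\mathrm{diag}(\mu,\mu,\id_n)$. Let $\varphi(t):=\int_0^t\min(1,\max(0,a))\,da$ and $\Lambda:=n/100\ge1$. For $\theta=\pm1$, define
\[
g_\theta(x):=s+\theta u+\Lambda\,\varphi\left(\frac{\norm z}{\sqrt n}-3-\frac{\theta u}\Lambda\right)\quad\text{if }|u|\le s\le1,
\]
and $g_\theta(x):=\infty$ otherwise. Since $\varphi$ is convex and nondecreasing, $g_\theta$ is convex. It is nonnegative and vanishes at $0$, so both targets $\pi_\theta$ have mode $0$. On the common domain,
\[
\Xi:=g_+-g_-=\int_{-u}^u\left(1-\varphi'\left(\frac{\norm z}{\sqrt n}-3+\frac t\Lambda\right)\right)dt .
\]
Thus $|\Xi|\le2$ and $\norm{\nabla_x\Xi}^2\le4\mu+4/n$. Also $\Xi=0$ when $\norm z\ge5\sqrt n$, and $\Xi=2u$ when $\norm z\le2\sqrt n$.

\paragraph{Each call reveals little.} Fix a call $(\lambda,v)$, and let $\mathcal P_\pm$ be the two laws of its answer. Fact~\ref{fact:lsi} gives $\kl{\mathcal P_+}{\mathcal P_-}\le2\lambda(\mu+1/n)$.

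Now let $\lambda\ge2500$. Under either law, condition on $(u,s)$ and let $\varrho$ be the density of $z$. Its logarithm is that of a Gaussian of variance $\lambda$, plus a $\frac{\sqrt n}{100}$-Lipschitz function. So for $\norm\xi\le50\sqrt n$,
\[
\varrho(z)\le\exp\left(\frac{\sqrt n\norm\xi}{100}+\frac{\norm\xi^2}{2\lambda}\right)\sqrt{\varrho(z+\xi)\varrho(z-\xi)}\le e^n\sqrt{\varrho(z+\xi)\varrho(z-\xi)} .
\]
Integrate over such $\xi$ and apply Cauchy--Schwarz. This shows that $\varrho$ is at most $e^n$ divided by the volume of a ball of radius $50\sqrt n$. Hence $\Pr[\norm z\le5\sqrt n]\le(e/10)^n$, and
\[
\kl{\mathcal P_+}{\mathcal P_-}+\kl{\mathcal P_-}{\mathcal P_+}=\E_{\mathcal P_-}\Xi-\E_{\mathcal P_+}\Xi\le4(e/10)^n\le1/n .
\]
In all cases, $\kl{\mathcal P_+}{\mathcal P_-}\le5000(\mu+1/n)$.

\paragraph{The targets differ.} Given $(u,s)$, the law of $z$ under $\pi_+$ is $1$-strongly logconcave with mode $0$. By Fact~\ref{fact:mode}, $\norm z\le2\sqrt n$ with probability at least $\frac34$. On this event, $(u,s)$ has density proportional to $\exp(-s-u-\frac12u^2-\frac12s^2)\le1$ on a triangle of area $1$. The part with $u\le-\frac12$ has area $\frac18$, and there this function is at least $e^{-3/2}$ and $\Xi\le-1$. The map $u\mapsto-u$ exchanges the two targets, so $d\pi_-/d\pi_+=e^\Xi$. Therefore
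\[
\tvd{\pi_+}{\pi_-}=\E_{\pi_+}\max(0,1-e^\Xi)\ge\frac34\cdot\frac{e^{-3/2}}8\cdot(1-e^{-1})>\frac1{100}.
\]

\paragraph{Conclusion.} The algorithm's output laws on the two instances differ by at least $\frac1{200}$ in total variation. By the chain rule over its calls and Pinsker's inequality, $5000\,T(\mu+1/n)\ge2/200^2$. Hence $T=\Omega(\min(\kappa,d))$.

For the second claim, delete the term containing $\varphi$ from $g_\theta$. Then $\Xi=2u$ everywhere, the targets still differ by $\frac1{100}$, and a call with $\lambda\le1$ has relative entropy at most $2\mu$. Hence $T=\Omega(\kappa)$. \qed

\begin{thebibliography}{MFWB22}
\small

\bibitem[AC93]{AC93} J.~H. Albert and S.~Chib. Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.}, 88, 1993.

\bibitem[Adl81]{Adl81} S.~L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. \emph{Phys. Rev. D}, 23, 1981.

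\bibitem[BB19]{BB19} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.

\bibitem[B\'E85]{BE85} D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, 1985.

\bibitem[BT09]{BT09} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.

\bibitem[CCLZ26]{CCLZ26} F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.

\bibitem[CdDL$^+$24]{CdDL24} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.

\bibitem[CLW23]{CLW23} Y.~Cao, J.~Lu, and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.

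\bibitem[DM19]{DM19} A.~Durmus and \'E.~Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. \emph{Bernoulli}, 25, 2019.

\bibitem[FP17]{FP17} C.~Fox and A.~Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. \emph{Bernoulli}, 23, 2017.

\bibitem[GYH$^+$26]{GYH26} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao, and Y.~Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.

\bibitem[Lan16]{Lan16} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 159, 2016.

\bibitem[LC26]{LC26} L.~Liu and S.~Chewi. A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461, 2026.

\bibitem[LMH15]{LMH15} H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. In \emph{NeurIPS}, 2015.

\bibitem[LST21]{LST21} Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021. Lemma numbers refer to the corrected version, arXiv:2010.03106.

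\bibitem[LSV18]{LSV18} Y.~T. Lee, Z.~Song, and S.~S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.

\bibitem[Lu26]{Lu26} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.

\bibitem[MCBP18]{MCBP18} Y.~Marnissi, E.~Chouzenoux, A.~Benazza-Benyahia, and J.-C. Pesquet. An auxiliary variable method for Markov chain Monte Carlo algorithms in high dimension. \emph{Entropy}, 20, 2018.

\bibitem[MFWB22]{MFWB22} W.~Mou, N.~Flammarion, M.~J. Wainwright, and P.~L. Bartlett. An efficient sampling algorithm for non-smooth composite potentials. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem[Ope26]{Ope26} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

\bibitem[OV00]{OV00} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

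\bibitem[Vil09]{Vil09} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[YGC26]{YGC26} B.~Yuan, W.~Guo, and Y.~Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248, 2026.

\bibitem[ZS26]{ZS26} H.~Zhou and T.~Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.

\bibitem[ZW26]{ZW26} Z.~Zou and M.~Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448, 2026.

\end{thebibliography}

\appendix
\section{Deferred proofs}\label{app:deferred}

\subsection{Proof of Lemma~\ref{lem:logistic}}\label{app:logistic}

With $a:=\sigma(s)\in[0,1]$, we have
\[
\frac{\sigma(s+z)}{\sigma(s)}=\frac1{1+(1-a)(e^{-z}-1)} .
\]
For complex $|z|\le\frac13$ we have $|e^{-z}-1|\le0.4$. So the right side and its first two derivatives in $a$ have modulus at most $2$. By Cauchy's estimates, $\sigma^{(j)}=\sigma\cdot F_j(\sigma)$, where $|F_j|$, $|F_j'|$, and $|F_j''|$ are at most $2\cdot3^jj!$ on $[0,1]$. For $1\le i\le k$,
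\begin{equation}\label{eq:terms}
\frac{(\tau/2)^i}{i!}\cdot2\cdot3^{2i}(2i)!\le2(9\tau i)^i\le2\cdot20^{-i}.
\end{equation}
Hence $\psi=\sigma\cdot(1+F(\sigma))$ with $|F|,|F'|,|F''|\le\frac19$, and $\psi$ is positive. The function $\Gamma:=\log(1+F)$ has $|\Gamma'|\le\frac18$ and $|\Gamma''|\le\frac9{64}$. Using $(\log\sigma)''=-\sigma'$ and $|\sigma''|\le\sigma'\le\frac14$,
\[
(\log\psi)''=-\sigma'+\Gamma''(\sigma)(\sigma')^2+\Gamma'(\sigma)\sigma''\le\left(-1+\tfrac9{256}+\tfrac18\right)\sigma'<0 .
\]

For the approximation, let $\Psi_t:=\sum_{i<k}\frac{(-t/2)^i}{i!}\sigma^{(2i)}*\Nor(0,t)$, so that $\Psi_0=\sigma$ and $\Psi_\tau=\psi*\Nor(0,\tau)$. By the heat equation, the derivative telescopes to
\[
\partial_t\Psi_t=\frac12\cdot\frac{(-t/2)^{k-1}}{(k-1)!}\,\sigma^{(2k)}*\Nor(0,t).
\]
Since $\sigma(s+z)\le e^{|z|}\sigma(s)$ for real $z$, we have $\sigma*\Nor(0,t)\le2\sigma$ for $t\le\tau$. Integrating over $[0,\tau]$ and using \eqref{eq:terms} with $i=k$ gives $|\Psi_\tau-\sigma|\le4\cdot20^{-k}\sigma$. \qed

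\subsection{Proof of Lemma~\ref{lem:coeff}}\label{app:coeff}

The matrix $\mT$ has trace $2-(2-\alpha)\delta$ and determinant $1-\alpha\delta$. Let $\omega:=\sqrt{1-\alpha\delta}$ and $\phi:=\pi/m\le\pi/4$. We choose $\delta$, and hence $\vartheta\in(0,\pi/2)$, so that
\[
2-(2-\alpha)\delta=2\omega\cos\phi .
\]
The left side minus the right side is positive at $\delta=0$ and at most $-(1-3\alpha)\phi^2$ at $\delta=\phi^2$. So there is a solution with $\delta\le\phi^2$. It satisfies $\delta\ge1-\cos\phi\ge\phi^2/3$. Bernoulli's inequality gives
\[
0\le1-\omega^m\le\frac{m\alpha\delta}2\le\frac{5\alpha}m\le\frac5{36}.
\]

The eigenvalues of $\mT$ are now $\omega e^{\pm\mathrm i\phi}$. Thus every sequence $s_j=(1,0)\mT^j\xi$ satisfies
\[
s_j=\omega^j\,\frac{s_0\sin((j+1)\phi)-\omega s_{-1}\sin(j\phi)}{\sin\phi}.
\]
The first row of $\mT^{-1}$ is $\omega^{-2}(\cos\vartheta,-\sin\vartheta)$, so $\gamma_{-1}=(1-\delta)/\omega^2$ and $\beta_{-1}=-\delta/\omega^2$. Therefore
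\[
\gamma_j=\omega^j\,\frac{\sin((j+1)\phi)-\frac{1-\delta}\omega\sin(j\phi)}{\sin\phi},\qquad
\beta_j=\delta\omega^j\,\frac{\sin((j+1)\phi)+\omega^{-1}\sin(j\phi)}{\sin\phi}.
\]
Since $1-\delta\le\frac{1-\delta}\omega\le1$, we get $|\gamma_j|\le(\phi+\phi^2)/\sin\phi\le2$. Also $\gamma_m=-\omega^m$, which gives $|1+\gamma_m|\le5\alpha/m$.

For $0\le j<m$, both sines in the numerator of $\beta_j$ are nonnegative, and all powers of $\omega$ are of constant order. Hence
\[
\beta_j\asymp\delta\,\frac{\sin((j+\frac12)\phi)}{\sin(\phi/2)}\asymp\frac{\min(j+1,\,m-j)}{m^2},
\]
and the three estimates on $\beta_j$ follow. \qed

\end{document}
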